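# A Short Proof of the Support Bound for Randomized Robust Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized robust price optimization, a firm chooses a distribution over price vectors to maximize its expected revenue under the least favorable demand model. Guan and Mišić proved that $M+1$ price vectors suffice when revenue is convex in an $M$-dimensional uncertain parameter. We give a two-step proof of this theorem. The first step replaces the revenue functions, one at a time, by affine functions lying below them, without lowering the worst-case revenue. The second uses a linear dependence to remove a price vector. The proof uses no dual problem, minimax theorem, subdifferential calculus or Helly-type theorem. The only result it quotes is the separating hyperplane theorem, and for differentiable demand models even that is unnecessary.

*Key words:* robust pricing, sparse mixed strategies, affine minorants

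## 1. Introduction

A firm that sets prices rarely knows how demand will respond. Robust pricing addresses this by fixing a set of plausible demand models and judging each decision by its lowest revenue over that set. Because different price vectors do poorly under different models, the firm may improve this guarantee by drawing its prices at random.

A random pricing scheme is easier to operate when it involves few price vectors. Guan and Mišić (2023), who introduced the randomized robust price optimization (RRPO) problem, show in their Theorem 4 that some optimal scheme uses at most $M+1$ of them, where $M$ is the number of uncertain parameters. This is the most demanding theorem of their paper. Their proof passes to a dual convex program by Sion's minimax theorem and prunes its constraints with an iterative procedure, which is analyzed in four lemmas. It then counts the surviving constraints with a theorem of Calafiore and Campi (2005) and applies Sion's theorem again.

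In this paper, we work directly with an optimal distribution and never pass to the dual. Our contributions are the following.

1. **A direct proof.** We obtain the bound from two elementary facts: an affine function fits between a concave function and a convex function above it, and $M+1$ homogeneous linear equations in more than $M+1$ unknowns have a nonzero solution. The uncertainty set need not be compact, and the revenue need not be continuous.
2. **Constrained distributions.** The same proof, with $K$ more equations, gives the bound $M+K+1$ when the distribution must satisfy $K$ moment constraints.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results and compares our proof with the known ones. Section 5 concludes. Complete proofs are in Section EC.1 of the companion, which follows the references.

## 2. Literature review

Three lines of research bear on our argument.

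**Convex games and Helly-type theorems.** Outside of pricing, the bound is classical. Bohnenblust, Karlin and Shapley (1950) proved it for games with a continuous convex payoff, and Karlin and Shapley (1950) developed its geometric consequences. Rockafellar (1965) extended the theory to unbounded sets. Section 21 of Rockafellar (1970) reaches bounds of this kind in two ways: from Helly's theorem, and by applying Carathéodory's theorem to affine minorants. Thus neither the statement nor the idea of using affine minorants is ours. Our argument differs in that it starts from given weights and selects a single minorant for each function, fitted to those weights.

**Support bounds in optimization under uncertainty.** Calafiore and Campi (2005) bound the number of constraints of a convex program whose individual removal improves its value. Guan and Mišić (2023) apply this to pricing, and Kurtz (2024) applies it to $k$-adaptability in two-stage robust optimization. Grand-Clément (2026) proves the analogous bound for robust Markov decision processes, where the relevant payoff is linear, by combining first-order conditions with Carathéodory's theorem. Martini, Nam and Robinson (2015) use convex analysis to prove Helly's theorem itself. The pricing, $k$-adaptability and Markov decision arguments all analyze the problem in which the adversary moves first. That problem does not appear in our proof.

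**Sandwich theorems and support reduction.** Both of our tools are standard. Lemma EC.1 is the finite-dimensional sandwich theorem that underlies Fenchel duality; see Rockafellar (1970, Section 31) and, for generalizations, Simons (2011). The conclusion of our first step is a form of the rule for the conjugate of a sum (Rockafellar 1970, Theorem 16.4). Our second step is the usual elimination step from the proof of Carathéodory's theorem and from linear programming. What we contribute is the observation that these two steps, applied directly to the firm's distribution, prove the whole theorem. To our knowledge the proof has not been given in this form.

## 3. Problem definition

Let $\mathcal P$ be a nonempty finite set of price vectors, and let $\Delta_{\mathcal P}$ be the simplex of probability distributions on it. The *support* of $\pi\in\Delta_{\mathcal P}$ is the set $\{p:\pi_p>0\}$. Demand depends on a parameter $u$ in a nonempty set $\mathcal U\subseteq\mathbb R^M$, and $R(p,u)\in\mathbb R$ is the revenue of price vector $p$ under $u$. The firm solves

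$$
\text{RRPO}:\qquad Z^*=\max_{\pi\in\Delta_{\mathcal P}}W(\pi),
\qquad\text{where}\quad
W(\pi)=\inf_{u\in\mathcal U}\sum_{p\in\mathcal P}\pi_pR(p,u).
$$

As an infimum of linear functions, $W$ is upper semicontinuous. It therefore attains its maximum on every nonempty closed subset of $\Delta_{\mathcal P}$, and in particular RRPO has an optimal solution. When $\mathcal U$ is compact and $R(p,\cdot)$ is continuous, as in Guan and Mišić (2023), the infimum is a minimum and this is exactly their problem.

## 4. Complexity of randomization

We state the bound in Section 4.1, compare proofs in Section 4.2, and add moment constraints in Section 4.3.

### 4.1. Support bound for finite $\mathcal P$, convex $\mathcal U$

The following is Theorem 4 of Guan and Mišić (2023), without their assumption that $\mathcal U$ is compact.

**Theorem 1.** *Let $\mathcal U\subseteq\mathbb R^M$ be convex, and let $R(p,\cdot)$ be convex on $\mathcal U$ for each $p$ in the finite set $\mathcal P$. Then RRPO has an optimal solution whose support contains at most $M+1$ price vectors.*

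The proof is in Section EC.1.1, and its idea is as follows. If every revenue function is affine in $u$, then a distribution matters only through its mean slope and mean intercept. Holding the mean slope and the total probability fixed imposes $M+1$ equations. With more than $M+1$ price vectors in use, we can therefore shift probability, in a direction that does not lower the mean intercept, until one of them drops out. Convex revenue functions reduce to this case, because each in turn can be lowered to an affine function at no cost to the given distribution.

Two comments are in order. First, the bound is attained for every $M$, even under linear demand (Example EC.1).

Second, the affine functions are explicit when $\mathcal U$ is compact and $R(p,\cdot)$ is differentiable, as it is for linear, semi-log and log-log demand. Let $u^*$ be a worst-case parameter for $\pi$, and take the tangent planes

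$$
\ell_p(u)=R(p,u^*)+\nabla_uR(p,u^*)^\top(u-u^*).
$$

Convexity gives $\ell_p\le R(p,\cdot)$ on $\mathcal U$, and the first-order condition at $u^*$ gives $\sum_p\pi_p\ell_p\ge W(\pi)$ on $\mathcal U$. These two inequalities replace Step 1 of the proof, so for these models no separation theorem is needed.

### 4.2. Comparison with other proofs

The shortest earlier proofs that we know follow one of two routes. In the compact, continuous setting, both begin with the dual value $v=\min_{u\in\mathcal U}\max_{p\in\mathcal P}R(p,u)$.

The first route observes that the convex sets $\{u\in\mathcal U:R(p,u)<v\}$ have no common point. Helly's theorem selects at most $M+1$ of them with no common point. The minimax theorem then supplies a distribution on the selected price vectors that guarantees $v$. This is brief only because Helly's theorem does the counting; indeed, Theorem 1 gives back Helly's theorem for compact sets at once (Example EC.2). Written out, this route goes from linear dependence to Radon's theorem, from there to Helly's theorem by induction, and from separation to the minimax theorem.

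The second route takes a minimizer $u^*$ of $\max_pR(p,\cdot)$ and writes the optimality condition for this constrained nonsmooth problem. It expands that condition using the formula for the subdifferential of a maximum, and then applies Carathéodory's theorem. This requires a minimizer, subgradients at that minimizer, and two rules of subdifferential calculus. The maximum is generally nonsmooth even when every revenue function is smooth.

| Proof | Results used on top of separation and linear dependence | Uses the dual problem |
|---|---|---|
| Guan and Mišić | Minimax theorem, support-constraint theorem, four lemmas on pruning | Yes |
| First route | Radon's theorem, Helly's theorem, minimax theorem | Yes |
| Second route | Nonsmooth optimality condition, subdifferential of a maximum, Carathéodory's theorem | Yes |
| This paper | Sandwich lemma and one elimination step, both proved below | No |

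### 4.3. Distributions with moment constraints

Guan and Mišić (2023) also let the firm restrict moments of its prices, though they state no support bound for that version. Let $h_1,\dots,h_K$ be real functions on $\mathcal P$, and let $c_1,\dots,c_K$ be real numbers. Let $\tilde\Delta\subseteq\Delta_{\mathcal P}$ be defined by $K$ constraints, the $k$th being either $\sum_p\pi_ph_k(p)=c_k$ or $\sum_p\pi_ph_k(p)\le c_k$.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\tilde\Delta$ is nonempty, then $W$ has a maximizer over $\tilde\Delta$ whose support contains at most $M+K+1$ price vectors.*

The proof (Section EC.1.2) holds the $K$ moments fixed while probability is shifted. For example, constraining the mean and second moment of each of $I$ prices raises the bound by $2I$.

## 5. Conclusions

We proved the support bound for randomized robust pricing by lowering the revenue functions to affine ones and solving a homogeneous linear system. The proof accounts for the number $M+1$: there is one equation for each coordinate of the mean slope and one for the total probability. It also shows that $M$ can be replaced by the affine dimension of the slopes, since that is the number of slope equations independent of the probability equation. It would be interesting to know whether this helps explain why the supports observed in pricing instances can be far below the general bound.

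---

# Electronic companion

## EC.1. Omitted proofs

### EC.1.1. Proof of Theorem 1

We use the separating hyperplane theorem in the following form (Rockafellar 1970, Theorem 11.3). *If $A,B\subseteq\mathbb R^n$ are nonempty, convex and disjoint, then some affine function is nonnegative on $A$, nonpositive on $B$, and not identically zero on $A\cup B$.* It has the following standard consequence.

**Lemma EC.1.** *Let $f$ be convex and $g$ concave, both real-valued on a nonempty convex set $\mathcal U\subseteq\mathbb R^M$, with $g\le f$. Then some affine function $\ell$ satisfies $g\le\ell\le f$ on $\mathcal U$.*

*Proof.* Separate $A=\{(u,t):u\in\mathcal U,\ t>f(u)\}$ from $B=\{(u,t):u\in\mathcal U,\ t<g(u)\}$ by an affine function $\varphi(u)+ct$ as above. Letting $t\to\infty$ in $A$ shows that $c\ge0$. If $c=0$, then $\varphi$ is both nonnegative and nonpositive on $\mathcal U$, so the separating function vanishes on $A\cup B$, which is excluded. Hence $c>0$, and $\ell=-\varphi/c$ lies between $g$ and $f$. $\square$

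We now prove the theorem. If $Z^*=-\infty$, any point mass is optimal, so assume that $Z^*$ is finite. Choose an optimal $\pi$ whose support $\mathcal S$ is as small as possible. Then

$$
\sum_{p\in\mathcal S}\pi_pR(p,u)\ge Z^*\qquad\text{for all }u\in\mathcal U. \tag{EC.1}
$$

*Step 1: Make the revenues affine.* Fix $q\in\mathcal S$. Inequality (EC.1) says that the convex function $R(q,\cdot)$ lies above the concave function

$$
\frac1{\pi_q}\Big(Z^*-\sum_{p\in\mathcal S\setminus\{q\}}\pi_pR(p,\cdot)\Big).
$$

By Lemma EC.1, an affine function $\ell_q$ lies between the two. Replace $R(q,\cdot)$ by $\ell_q$ in (EC.1). The inequality still holds and all of its terms are still convex, so we can do the same to each remaining term in turn. We obtain affine functions $\ell_p(u)=a_p+b_p^\top u$ such that, on $\mathcal U$,

$$
\ell_p\le R(p,\cdot)\quad\text{for all }p\in\mathcal S,
\qquad\text{and}\qquad
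\sum_{p\in\mathcal S}\pi_p\ell_p\ge Z^*. \tag{EC.2}
$$

*Step 2: Remove a price vector.* Suppose that $|\mathcal S|>M+1$. Then the $M+1$ equations

$$
\sum_{p\in\mathcal S}d_p=0,\qquad\sum_{p\in\mathcal S}d_pb_p=0 \tag{EC.3}
$$

have a nonzero solution $d\in\mathbb R^{\mathcal S}$. Changing its sign if necessary, we may assume that $\sum_{p\in\mathcal S}d_pa_p\ge0$. Set $d_p=0$ outside $\mathcal S$.

Since $d$ is nonzero and sums to zero, it has a negative entry. Hence there is a largest $\tau>0$ for which $\pi'=\pi+\tau d$ is nonnegative. This $\pi'$ is a distribution whose support is a proper subset of $\mathcal S$. By (EC.2) and (EC.3), for every $u\in\mathcal U$,

$$
\sum_{p\in\mathcal S}\pi'_pR(p,u)\;\ge\;\sum_{p\in\mathcal S}\pi'_p\ell_p(u)\;=\;\sum_{p\in\mathcal S}\pi_p\ell_p(u)+\tau\sum_{p\in\mathcal S}d_pa_p\;\ge\;Z^*.
$$

So $\pi'$ is also optimal, which contradicts the choice of $\pi$. Therefore $|\mathcal S|\le M+1$. $\square$

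### EC.1.2. Proof of Corollary 1

The set $\tilde\Delta$ is nonempty and closed, so $W$ has a maximizer on it. Choose one, $\pi$, with smallest support $\mathcal S$, and suppose that $|\mathcal S|>M+K+1$. Apply Step 1 with $W(\pi)$ in place of $Z^*$. In Step 2, append to (EC.3) the $K$ equations $\sum_{p\in\mathcal S}d_ph_k(p)=0$. A nonzero solution still exists, and the resulting $\pi'$ has the same $K$ moments as $\pi$. It is therefore a maximizer in $\tilde\Delta$ with smaller support, a contradiction.

If $W(\pi)=-\infty$, every feasible distribution is a maximizer. In that case we skip Step 1 and construct $\pi'$ in the same way with $a_p=0$ and $b_p=0$. $\square$

## EC.2. Accompanying examples for Section 4

The first example, a pricing version of the usual simplex example (compare Kurtz 2024, Example 4), shows that Theorem 1 is sharp.

**Example EC.1.** Take $M+1$ products. Let $\mathcal U=\{u\in\mathbb R^M:u\ge0,\ \sum_{i=1}^Mu_i\le1\}$, and write $u_{M+1}=1-\sum_{i=1}^Mu_i$. Let product $i$ have the linear demand $3+u_i-p_i$. Let $\mathcal P=\{p^1,\dots,p^{M+1}\}$, where $p^k$ prices product $k$ at 2 and all other products at 1. Then

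$$
R(p^k,u)=2(1+u_k)+\sum_{i\ne k}(2+u_i)=2M+3+u_k,
$$

so $W(\pi)=2M+3+\min_k\pi_{p^k}$. The only optimal distribution is the uniform one, which uses all $M+1$ price vectors. $\square$

The second example is the classical deduction of Helly's theorem from a bound of this type (see Karlin and Shapley 1950). It shows that quoting Helly's theorem would assume the essential part of Theorem 1.

**Example EC.2.** Let $C_1,\dots,C_n\subseteq\mathbb R^M$ be nonempty compact convex sets with no common point, and let $\mathcal U$ be a closed ball containing them. Put $\mathcal P=\{1,\dots,n\}$ and $R(k,u)=\operatorname{dist}(u,C_k)$. The average of these distances is continuous and positive on $\mathcal U$, so $Z^*>0$. By Theorem 1, some convex combination of at most $M+1$ of the distances is positive throughout $\mathcal U$. The corresponding sets, at most $M+1$ in number, have no common point. $\square$
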